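\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\caT}{\mathcal{T}}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dimv}{\underline{dim}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bf Quiver Semistability and Controllable Covers of Networked Linear Dynamical Systems}
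\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cover of a networked linear time-invariant (LTI) system consists of several copies of the system, with the copies of each link rewired by a permutation and multiplied by scalar gains.
We determine which networks have a controllable cover, for arbitrary real subsystem and interconnection matrices.
The answer is given by King's inequalities for an explicit quiver representation, or equivalently by two conditions extending those of Lin's structural controllability theorem.
For rational data the criterion is decidable in deterministic polynomial time, and when it holds, polynomially many copies and gains $\pm1$ suffice.
For most members of an explicit family of polynomial-size covers with generic gains, we also find the exact target controllability rank and the four dimensions of the Kalman decomposition.
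These results rest on a new theorem: the noncommutative rank of a complex linear matrix pencil is attained by weighted permutation matrices of polynomial size.
\end{abstract}

\section{Introduction}
Lin's theorem~\cite{Lin74} says that a network of scalar states is controllable for generic link gains if and only if every state is accessible from an input and there is no dilation.
It underlies much of the study of control in complex networks~\cite{LSB11}.
When the nodes are themselves LTI systems and the links carry matrices, no comparably general theory is available~\cite{LB16}.

Murota and Soma~\cite{MS26}, building on Bader~\cite{Bad08}, proposed quiver semistability as a basis for such a theory.
Their \emph{network-respecting controllability} is decidable in polynomial time, and its failure is certified by subspaces of the individual subsystems.
It is necessary for ordinary controllability but not sufficient.
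One would like to know how much of ordinary controllability can be decided by local subspaces.

There is an obstacle.
Consider two subsystems with states $\xi_1,\xi_2\in\R^3$ and dynamics $\dot\xi_1=u$, $\dot\xi_2=y\times\xi_1$, where the coordinates of $y\in\R^3$ are the gains of three parallel links.
This network is uncontrollable for all gains, because a skew-symmetric matrix of order three is singular.
The cause is a cancellation that dimension counts of local subspaces do not detect.
If the cross product is replaced by a general linear pencil, deciding controllability for generic gains becomes Edmonds' problem of testing a symbolic determinant.

Large networks, however, are often assembled from many copies of a few kinds of subsystems and links.
The small network is then only a wiring rule, and the actual network is a \emph{cover} of it.
We show that on suitable covers of polynomial size all such cancellations disappear, so that local subspaces decide ordinary controllability exactly.

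\subsection{Our contributions}
Let the given network have $n$ states in total and $m\ge1$ links.
A $d$-fold cover has $d$ copies of each subsystem, with unchanged local dynamics, inputs, and outputs.
Each link is replaced by a perfect matching between the copies of its two ends, and each new link carries a scalar multiple of the original matrix.

\paragraph{Controllable covers.}
We define an integer $c\le n$ by maximizing the violation of King's inequalities in a time-expanded representation of the network.
Every $d$-fold cover has controllable dimension at most $dc$.
Equality holds, for generic gains, on most members of an explicit family of covers of size polynomial in $n$ and $m$ (Theorem~\ref{thm:main}).
Thus a controllable cover exists if and only if $c=n$.
For rational data, $c$ is computable in deterministic polynomial time, and equality is attained by a polynomial-size cover with gains $\pm1$.
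Nothing is assumed about the topology, the local dynamics, or the ranks of the interconnection matrices.

\paragraph{A Lin-type theorem.}
We show that $c=n$ is equivalent to an accessibility condition together with the absence of dilations at the local eigenvalues (Theorem~\ref{thm:lin}).
When all the dynamics is carried by links, as in Lin's model, a controllable cover exists if and only if the system is network-respecting controllable and has no dilation (Corollary~\ref{cor:lin}).
This identifies the notion of Murota and Soma as one half of an exact criterion.

\paragraph{Target control and the Kalman decomposition.}
On most covers in the same family, again with generic gains, we determine the rank of the target controllability matrix and the dimensions of all four parts of the ordinary Kalman decomposition (Theorems~\ref{thm:main} and~\ref{thm:kalman}).

\paragraph{Noncommutative rank and weighted permutations.}
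The noncommutative rank of a pencil is attained by substituting dense matrices of linear size for its variables~\cite{DM17}.
We prove that, over $\C$, it is attained by matrices of polynomial size with \emph{one} nonzero entry in each row and column.
For rational pencils, signed permutation matrices suffice (Theorem~\ref{thm:perm}).

\medskip
The exponents in our size bounds are large and have not been optimized.
For uniformly random covers we prove only that the expected controllable dimension, with generic gains, is $dc-o(d)$.
Whether it equals $dc$ with high probability is left open.

\subsection{Related work}
Exact and efficiently testable criteria for structural controllability are known when the free parameters enter with rank one, and in related mixed-matrix models~\cite{CM76,AH82,Mur87,ZZ19}.
Theorem~\ref{thm:lin} has the same two-part shape as the criterion of Zhang and Zhou~\cite{ZZ19}.
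It allows arbitrary ranks, but concerns covers rather than the given network.
Peruzzo, Baggio, and Ticozzi~\cite{PBT25} obtain controllability by a different enlargement, which raises the order of selected subsystems.

Noncommutative rank is computable in deterministic polynomial time~\cite{IQS18}, and Iwamasa, Oki, and Soma~\cite{IOS25} give algorithms for King's criterion.
Recent work studies the size of the substituted matrices for low-rank coefficients~\cite{Iwa26} and constructs explicit hitting lists for rational formulas~\cite{Ope26}.
To our knowledge, no polynomial bound was known for substitutions by weighted permutation matrices, which are the ones that keep the local wiring of a network.

The closest work to Theorem~\ref{thm:perm} is that of Friedman~\cite{Fri15}.
His maximum excess and twisted Betti number correspond to our $\kappa$ and $\nu$, and the idea of making them equal by passing to a cover is his.
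He uses covers whose girth grows with the dimension of the pencil, and these have exponential size in general.
His Theorem~1.10, in the arXiv version, is stated for all covers of large girth.
Appendix~\ref{sec:girth} shows that a further hypothesis, such as regularity, is needed, and we do not use that theorem.
The existence of a suitable cover, without a polynomial bound, also follows from $L^2$ methods~\cite{Linn93,Luc94,Kie20}; see~\cite{LU22} for quantitative $L^2$ approximation.

Our proof borrows three ideas.
Rounding a rank by means of a division algebra is the regularity argument of Ivanyos, Qiao, and Subrahmanyam~\cite{IQS17}.
Bounding a rank by a rescaling followed by a second moment estimate is the method used for design matrices~\cite{DGOS18}.
Resolvents on trees were used to compute ranks by Bordenave, Lelarge, and Salez~\cite{BLS11}.
The step that gives polynomial size is to stop a resolvent expansion at the first self-intersection of each path in the cover.
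The cover may then have many short cycles.

\paragraph{Organization of this paper.}
Section~\ref{sec:pre} fixes notation for pencils and covers.
Section~\ref{sec:control} proves the results on networked systems.
They use Theorem~\ref{thm:perm} and Lemma~\ref{lem:skew}, which are proved independently in Section~\ref{sec:perm}.

\section{Preliminaries on quiver representations and covers}\label{sec:pre}
An arc $a$ of a quiver has tail $ta$ and head $ha$.
A representation $V$ places a vector space at each vertex and a linear map on each arc.
A subrepresentation $W$ is a family of subspaces preserved by these maps.
For an integer weight $\sigma$ on the vertices, put $\sigma(\dimv W)=\sum_i\sigma(i)\dim W(i)$.
King~\cite{Kin94} showed that $V$ is $\sigma$-semistable exactly when $\sigma(\dimv V)=0$ and $\sigma(\dimv W)\le0$ for all $W$.
We call the latter conditions \emph{King's inequalities}.
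All subspaces below are complex.

A \emph{pencil} is an expression $L(x)=L_0+\sum_{a=1}^m x_aL_a$, where $m\ge1$ and the $L_a$ are complex matrices of a common size with $r$ columns.
It is a representation of the quiver with two vertices and $m+1$ parallel arcs.
For $U\le\C^r$, define
\[
\exc(U)=\dim U-\dim\sum_{a=0}^mL_aU,\qquad \kappa(L)=\max_U\exc(U).
\]
Thus $\kappa(L)\ge0$ is the largest violation of King's inequalities for $\sigma=(1,-1)$.
The noncommutative rank of $L$ is $r-\kappa(L)$~\cite{FR04}.
For rational $L$, it can be computed in deterministic polynomial time~\cite{IQS18}.
For a tuple $X$ of $d\times d$ matrices, let $L(X)=L_0\otimes I_d+\sum_{a\ge1}L_a\otimes X_a$.
The following facts are standard.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For all $U$ and $X$, we have $\dim(\ker L(X)\cap(U\otimes\C^d))\ge d\exc(U)$. In particular, $\dim\ker L(X)\ge d\kappa(L)$.
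\item The function $\exc$ has a unique minimal maximizer. It is invariant under an invertible matrix $g$ whenever there is an invertible $g'$ such that each $L_ag$ is a nonzero scalar multiple of $g'L_a$.
\item The restriction of $L$ to some subspace of codimension at most $\kappa(L)$ has $\kappa=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $L(X)$ maps $U\otimes\C^d$ into $(\sum_aL_aU)\otimes\C^d$, which gives (1).
The function $\exc$ is supermodular, so its maximizers are closed under intersection.
A matrix $g$ as in (2) preserves $\exc$, which gives (2).
If $\kappa(L)>0$, restricting to a hyperplane that does not contain the minimal maximizer lowers $\kappa$.
Repeating this gives (3).
\end{proof}

Let $F$ be the free group on $x_1,\dots,x_m$.

\begin{definition}[Covers]
A \emph{$d$-fold cover} is a right action of $F$ on a set $\Omega$ of $d$ \emph{sheets}, that is, a choice of $m$ permutations.
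Given \emph{gains} $y=(y_{a,\omega})$, let $X_a$ be the matrix with entry $y_{a,\omega}$ in position $(\omega,\omega x_a)$ for each $\omega\in\Omega$, and zeros elsewhere.
Let $\nu(L)$ be the value of $\dim\ker L(X)$ for generic gains.
The cover is \emph{exact} for $L$ if $\nu(L)=d\kappa(L)$.
It is \emph{regular} if $\Omega$ is a group and $\omega x_a=\omega\gamma_a$ for some $\gamma_1,\dots,\gamma_m\in\Omega$.
\end{definition}

Generic means outside the zero set of a nonzero polynomial.
Thus $\nu(L)$ is the minimum nullity over all complex gains, and almost all real gains attain it.
For a prime $p$ and $t\in\F_p$, let $\Omega_{p,t}$ be the regular cover with
\begin{equation}\label{eq:family}
\Omega=\SL_2(\F_p),\qquad \gamma_a=I+tS_a,\qquad S_a=\begin{bmatrix}a\\1\end{bmatrix}\begin{bmatrix}1&-a\end{bmatrix}\qquad(a=1,\dots,m).
\end{equation}
It has $p^3-p$ sheets.

\section{Networked LTI systems and their covers}\label{sec:control}
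After setting up the model, we find the controllable dimension of covers in Section~\ref{subsec:main}.
Section~\ref{subsec:lin} turns the result into a Lin-type criterion, and Section~\ref{subsec:kalman} treats the Kalman decomposition.

\subsection{Networked LTI systems}
Let $N=(N_0,N_1)$ be a quiver of subsystems and links, with $N_1=\{1,\dots,m\}$.
Subsystem $i$ has a state $\xi_i\in\R^{\alpha(i)}$ satisfying
\[
\dot\xi_i=A(i)\xi_i+\sum_{a:\,ha=i}V(a)\xi_{ta}+B(i)u_i,
\]
and an output $C(i)\xi_i$.
All these matrices are real, and $B(i)$ or $C(i)$ is zero if there is no input or output.
This is the model of~\cite{MS26}, except that we also allow a link to be a loop.
In a cover, such a link may join different copies of one subsystem, whereas $A(i)$ always acts within a copy.

Put $\alpha(Z)=\sum_{i\in Z}\alpha(i)$ and $n=\alpha(N_0)$.
Let $A,B,C$ be the block diagonal matrices formed from the $A(i),B(i),C(i)$.
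Let $V_a$ be the $n\times n$ matrix with $V(a)$ in block $(ha,ta)$ and zeros elsewhere.
A cover with gains $y$ defines a network with subsystems $(i,\omega)$, in which a link with matrix $y_{a,\omega}V(a)$ runs from $(ta,\omega)$ to $(ha,\omega x_a)$.
Its system matrices are
\begin{equation}\label{eq:lift}
A_X=A\otimes I_d+\sum_aV_a\otimes X_a^\top,\qquad B_X=B\otimes I_d,\qquad C_X=C\otimes I_d.
\end{equation}

For $Z\subseteq N_0$, let $\Pi_Z$ be the coordinate projection onto the states of all copies of subsystems in $Z$.
The \emph{target rank} is the rank of $\Pi_Z[B_X,A_XB_X,\dots,A_X^{dn-1}B_X]$.
For $Z=N_0$ it is the dimension of the controllable subspace.
An \emph{uncontrollable mode} is a number $\lambda$ such that $A_X^\top z=\lambda z$ and $B_X^\top z=0$ for some $z\ne0$.
By the Popov--Belevitch--Hautus (PBH) test, a system is controllable if and only if it has no uncontrollable mode.

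\subsection{Controllability and target controllability of covers}\label{subsec:main}
\begin{definition}[Time-expanded pencil]
For $T\ge1$, consider the space of sequences $(z_0,\dots,z_{T-1})$ of vectors in $\ker B^\top\le\C^n$ such that $z_0$ vanishes outside $Z$.
On this space define
\[
R_{Z,T}(x)z=\Big(z_k-A^\top z_{k-1}-\sum_ax_aV_a^\top z_{k-1}\Big)_{1\le k<T}.
\]
Put $c_Z=\alpha(Z)-\kappa(R_{Z,n})$ and $c=c_{N_0}$.
\end{definition}

Multiplying all coordinates that belong to one subsystem by a nonzero scalar is a symmetry as in Lemma~\ref{lem:basic}(2).
Hence $\kappa(R_{Z,T})$ is attained by a direct sum of subspaces, one for each subsystem.
In this sense $c_Z$ has a network-respecting certificate.

\begin{theorem}\label{thm:main}
Consider a networked LTI system with $n$ states and $m\ge1$ links, and let $Z\subseteq N_0$.
\begin{enumerate}
\item Every $d$-fold cover, with any gains, has target rank at most $dc_Z$.
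\item For every prime $p$, the cover $\Omega_{p,t}$ with generic gains has target rank exactly $dc_Z$, for all but a fraction at most $10n^2(m^2/p)^{1/5}$ of the values $t\in\F_p$.
\item A uniformly random $d$-fold cover with generic gains has expected target rank at least $d\big(c_Z-34n^2(m^2/d)^{1/6}\big)$.
\item If the system matrices are rational, then $c_Z$ is computable in deterministic polynomial time, and some cover with $d=O(m^6n^{32})$ and gains $\pm1$ has target rank $dc_Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
An element of $\ker R_{Z,T}(X)$ is a sequence $z_k=(A_X^\top)^kz_0$ such that $z_0$ is supported on the copies of $Z$ and $B_X^\top z_k=0$ for $k<T$.
Therefore
\begin{equation}\label{eq:horizon}
\rank\Pi_Z[B_X,\dots,A_X^{T-1}B_X]=d\alpha(Z)-\dim\ker R_{Z,T}(X).
\end{equation}

We claim that $\kappa(R_{Z,T})=\kappa(R_{Z,n})$ for $T\ge n$.
By Theorem~\ref{thm:perm}, some regular cover is exact for both pencils.
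Let $\caD$ be the skew field given by Lemma~\ref{lem:skew} for this cover.
The two values of $\kappa$ are then the nullities of the two pencils over $\caD$.
Put $\mathcal A=A^\top+\sum_aV_a^\top X_a\in\caD^{n\times n}$, and define right subspaces
\[
K_0=\caD^n,\qquad K_{T+1}=\{z\in\caD^n:B^\top z=0,\ \mathcal Az\in K_T\}.
\]
This sequence is decreasing, and it is constant once two consecutive terms agree.
Hence $K_T=K_n$ for $T\ge n$.
The kernel of $R_{Z,T}$ over $\caD$ is isomorphic to the space of vectors in $K_T$ supported on $Z$, so the claim follows.

Statement (1) follows from the claim, Lemma~\ref{lem:basic}(1), and \eqref{eq:horizon} with $T=dn$.
The target rank is at least the left side of \eqref{eq:horizon} with $T=n$, and $R_{Z,n}$ has at most $n^2$ columns.
Hence (2)--(4) follow from (1), Theorem~\ref{thm:perm}, and the algorithm of~\cite{IQS18}.
\end{proof}

\subsection{A Lin-type criterion}\label{subsec:lin}
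Let $\Bbbk$ be the field generated by the entries of the system matrices, and fix a real number $s$ transcendental over $\Bbbk$.
The \emph{transfer system} has the same network and input matrices, zero local dynamics, and interconnection matrices $V(a)(sI-A(ta))^{-1}$.
Let $W_c^s\le\C^n$ be the smallest subspace that contains $\im B$ and is invariant under all $V_a(sI-A)^{-1}$.
It is the direct sum of the spaces of the controllable subrepresentation~\cite{MS26} of the transfer system.
Its annihilator $(W_c^s)^\perp$ is invariant under the matrices
\[
M_a=(sI-A^\top)^{-1}V_a^\top .
\]
Consider the following two conditions.
\begin{description}
\item[(L1) Accessibility.] Every product of $n$ of the matrices $M_a$ vanishes on $(W_c^s)^\perp$.
\item[(L2) No dilation.] For each eigenvalue $\lambda$ of $A$ and all subspaces $U(i)\le\ker B(i)^\top$,
\[
\sum_i\dim U(i)\le\sum_i\dim\Big((\lambda I-A(i)^\top)U(i)+\sum_{a:\,ta=i}V(a)^\top U(ha)\Big).
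\]
\end{description}
For scalar subsystems with nonzero links, (L1) says that every directed cycle is reachable from an input.
By Lemma~\ref{lem:basic}(2), condition (L2) says that $\kappa(H_\lambda)=0$ for each eigenvalue $\lambda$ of $A$, where $H_\lambda(x)$ is the restriction of $\lambda I-A^\top-\sum_ax_aV_a^\top$ to $\ker B^\top$.

\begin{theorem}\label{thm:lin}
The following are equivalent:
\textup{(a)} some cover is controllable for some gains;
\textup{(b)} $c=n$, that is, $R_{N_0,n}$ satisfies King's inequalities;
\textup{(c)} conditions \textup{(L1)} and \textup{(L2)} hold.
\end{theorem}

We first isolate the role of (L1).

\begin{lemma}\label{lem:zero}
Assume \textup{(L1)}, and let $R$ be the time-expanded pencil of the transfer system with $Z=N_0$ and $T=2n(n+1)+1$.
On a cover that is exact for $R$, with generic gains, the transfer system has no nonzero uncontrollable mode.
\end{lemma}
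\begin{proof}
Since the local dynamics is zero, the maps $z_k\mapsto\theta^kz_k$ with $\theta\ne0$ are symmetries as in Lemma~\ref{lem:basic}(2).
So $\exc$ has a maximizer $U=P_0\oplus\dots\oplus P_{T-1}$ with $P_k\le\ker B^\top$.
Writing $\caM P=\sum_aM_aP$, we have
\begin{equation}\label{eq:graded}
\exc(U)=\dim P_0-\sum_{k=1}^{T-1}\big[\dim(P_k+\caM P_{k-1})-\dim P_k\big].
\end{equation}
As $\exc(U)\ge0$, at most $n$ brackets are nonzero.
Hence there is $j$ with $j+2n<T$ such that $\caM P_{k-1}\le P_k$ for $j<k\le j+2n$.
Then $\caM^eP_j\le\ker B^\top$ for $0\le e\le n$, and so $P_j\le(W_c^s)^\perp$.

Replace each later space $P_{j+e}$ by $\caM^eP_j$, which lies in $(W_c^s)^\perp\le\ker B^\top$.
All later brackets become zero, so $U$ is still a maximizer.
By (L1), we now have $P_{j+n}=0$.
Exactness and Lemma~\ref{lem:basic}(1) give $\ker R(X)\le U\otimes\C^d$ for generic gains.
An uncontrollable mode $\lambda$ with eigenvector $z$ gives the kernel element $(\lambda^kz)_k$.
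Therefore $\lambda^{j+n}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Theorem~\ref{thm:main} gives the equivalence of (a) and (b).

\emph{[(c) $\Rightarrow$ (a)]}
Choose a cover that is exact for the pencil $R$ of Lemma~\ref{lem:zero} and for $H_\lambda$ at every eigenvalue of $A$.
Let $\varphi\in\Bbbk[\lambda,y]$ be the greatest common divisor of the maximal minors of $[\lambda I-A_X,\ B_X]$.
It divides $\det(\lambda I-A_X)$, so we may take it monic in $\lambda$.
If $\varphi=1$, then the minors are coprime in $\Bbbk(y)[\lambda]$ by Gauss's lemma, and the PBH test shows that the cover is controllable for generic gains.

Suppose that $\varphi\ne1$ and that $\varphi$ does not involve $y$.
Let $\lambda$ be a root.
Setting $y=0$ shows that $\lambda$ is an eigenvalue of $A$.
The matrix $H_\lambda(X)$ has a nonzero kernel for all gains, contrary to (L2) and exactness.

Suppose instead that $\varphi$ involves $y$.
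Since $s$ is transcendental over $\Bbbk$, the polynomial $\varphi(s,y)$ is nonconstant and $\varphi(s,0)\ne0$.
For generic $y$ there is thus a complex number $\theta\ne0$ with $\varphi(s,\theta y)=0$.
This gives $z\ne0$ with $B_X^\top z=0$ and
\[
\big((sI-A^\top)\otimes I\big)z=\theta\sum_a(V_a^\top\otimes X_a)z .
\]
Hence $\sum_a(M_a\otimes X_a)z=\theta^{-1}z$, contrary to Lemma~\ref{lem:zero}.

\emph{[(a) $\Rightarrow$ (c)]}
Let a $d$-fold cover be controllable.
Lemma~\ref{lem:basic}(1) and the PBH test give (L2).
Suppose that (L1) fails, and let $\bar M_a$ be the restriction of $M_a$ to $(W_c^s)^\perp$.
Some nonempty product $\bar M_{a_1}\cdots\bar M_{a_e}$ has nonzero trace.
Otherwise these products would span an algebra of nilpotent matrices, which is strictly triangularizable, and (L1) would hold.

Let the $Y_a$ be matrices of order $de$ with indeterminate entries, and put $\psi(Y)=\det(I-\sum_a\bar M_a\otimes Y_a)$.
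This polynomial is nonconstant.
Indeed, substitute $Y_a=\sum_{j:\,a_j=a}E_{j,j+1}\otimes I_d$, where the $E_{j,j+1}$ are matrix units with indices modulo $e$.
The $e$th power of $\sum_a\bar M_a\otimes Y_a$ then has nonzero trace, so this matrix is not nilpotent.

Define $A_Y$ and $B_Y$ as in \eqref{eq:lift}.
All maximal minors of $[sI-A_Y,\ B_Y]$ vanish on the hypersurface $\psi=0$.
They therefore have a nonconstant common factor in $\C[Y]$, and hence in $\Bbbk(s)[Y]$.
By Gauss's lemma, the maximal minors of $[\lambda I-A_Y,\ B_Y]$ have a nonconstant common factor in $\Bbbk[\lambda,Y]$.
This factor divides $\det(\lambda I-A_Y)$, so up to a scalar it is monic of positive degree in $\lambda$.
Thus $(A_Y,B_Y)$ is uncontrollable for every value of $Y$.
Taking $e$ disjoint copies of the controllable cover gives a contradiction.
\end{proof}

\begin{corollary}\label{cor:lin}
Suppose that $A(i)=0$ for all $i$, loops being allowed as links.
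Then a controllable cover exists if and only if the system is network-respecting controllable and
\[
\sum_i\dim U(i)\le\sum_i\dim\sum_{a:\,ta=i}V(a)^\top U(ha)\qquad\text{for all }U(i)\le\ker B(i)^\top .
\]
\end{corollary}
\begin{proof}
Here $M_a=V_a^\top/s$.
Network-respecting controllability therefore means $W_c^s=\C^n$~\cite{MS26}, which implies (L1).
The displayed inequality is (L2).
If (L1) holds and $W_c^s\ne\C^n$, then some nonzero vector in $(W_c^s)^\perp$ is annihilated by all $V_a^\top$.
This gives $\kappa(H_0)>0$, so (L2) fails.
\end{proof}

For scalar subsystems these are Lin's two conditions.
The corollary applies to every system of~\cite{MS26} if the self-loops of its quiver are regarded as links and are covered too.
The cross product example satisfies both conditions, so it has a controllable cover although it is never controllable itself.

\begin{remark}
Let $\alpha(i)=1$ and $A(i)=0$ for all $i$, and let every $V(a)$ be nonzero.
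The \emph{dynamic graph} has vertices $(i,k)$ for $0\le k<n$ and arcs $(ta,k)\to(ha,k-1)$.
By the symmetries in $i$ and $k$, a maximizer for $R_{Z,n}$ is a coordinate subspace, indexed by a set $P$ of vertices without inputs.
As in \eqref{eq:graded}, $|Z|-\exc$ counts the vertices outside $P$ that lie in $Z\times\{0\}$ or have an arc into $P$.
By Menger's theorem, $c_Z$ is the maximum number of disjoint paths from vertices with inputs to $Z\times\{0\}$.
This is the linking bound studied by Murota and Poljak~\cite{MP90,Pol92}.
The network itself need not attain it, but the covers in Theorem~\ref{thm:main}(2) attain it per sheet.
\end{remark}

\subsection{The Kalman decomposition of covers}\label{subsec:kalman}
Let $G_T$ be the pencil of the following equations in the unknowns $v_0,\dots,v_{T-1}\in\im C^\top$ and $z_1,\dots,z_{2T-1}\in\C^n$:
\[
z_{k+1}=\Big(A^\top+\sum_ax_aV_a^\top\Big)z_k+v_k\quad(0\le k\le2T-2),\qquad B^\top z_k=0\quad(T\le k<2T).
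\]
Here $z_0=0$, and $v_k=0$ for $k\ge T$.
Put $\mu=n\rank C-\kappa(G_n)$, and let $o$ be the same quantity with $B$ replaced by $I_n$.

\begin{theorem}\label{thm:kalman}
Let $p$ be a prime.
For all but a fraction at most $70n^2(m^2/p)^{1/5}$ of the values $t\in\F_p$, the parts of the Kalman decomposition of the cover $\Omega_{p,t}$ with generic gains have dimensions
\[
\dim W_{co}=d\mu,\quad \dim W_{c\bar o}=d(c-\mu),\quad \dim W_{\bar co}=d(o-\mu),\quad \dim W_{\bar c\bar o}=d(n-c-o+\mu).
\]
Here a bar marks the uncontrollable or unobservable part.
For rational data, $c$, $o$, and $\mu$ are computable in deterministic polynomial time.
\end{theorem}
\begin{proof}
Eliminating the $z_k$ shows that the Hankel matrix $[C_XA_X^{j+k}B_X]_{0\le j,k<T}$ has rank $dT\rank C-\dim\ker G_T(X)$.
In the notation of the proof of Theorem~\ref{thm:main}, its transpose has rank over $\caD$ equal to the dimension of the image of $\sum_{k<T}\mathcal A^k\im C^\top$ in $\caD^n/K_T$.
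Both subspaces are constant for $T\ge n$.
A regular cover exact for $G_T$ and $G_n$ therefore shows that $T\rank C-\kappa(G_T)=\mu$ for $T\ge n$.

Consequently, the Hankel rank of any cover is at most $d\mu$ for all $T\ge n$.
Equality holds for generic gains on covers exact for $G_n$.
For large $T$ this rank is $\dim W_{co}$, and with $B=I_n$ it is the rank of the observability matrix.
Together with the controllable dimension, these two numbers determine the four dimensions.
The three pencils involved have at most $3n^2$, $3n^2$, and $n^2$ columns, so Theorem~\ref{thm:perm} and~\cite{IQS18} finish the proof.
\end{proof}

\section{On noncommutative rank and weighted permutations}\label{sec:perm}
This section concerns arbitrary pencils and does not use Section~\ref{sec:control}.

\begin{theorem}\label{thm:perm}
Let $L$ be a complex pencil with $m\ge1$ variables and $r\ge1$ columns.
\begin{enumerate}
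\item For every prime $p$, the cover $\Omega_{p,t}$ is exact for $L$ for all but a fraction at most $10r(m^2/p)^{1/5}$ of the values $t\in\F_p$. In particular, $L$ has an exact regular cover with $O(m^6r^{15})$ sheets, and finitely many pencils in the same variables have a common exact regular cover.
\item For a uniformly random $d$-fold cover, $\E\,\nu(L)/d\le\kappa(L)+34r(m^2/d)^{1/6}$.
\item If $L$ is rational, there are signed permutation matrices $X_a$ of order $d=O(m^6r^{16})$ with $\dim\ker L(X)=d\kappa(L)$.
\end{enumerate}
\end{theorem}

The proof has two parts.
On a regular cover, $\nu(L)/d$ is an integer.
On a random cover in which each short word rarely fixes a sheet, $\nu(L)/d$ is close to $\kappa(L)$ on average.

\subsection{Integrality}
We use two classical results.
If $F'$ is a normal subgroup of a free group $F$, then $F/[F',F']$ is torsion-free~\cite{Hig55}.
The complex group algebra of a torsion-free polycyclic-by-finite group is a Noetherian domain~\cite{FS76}, and so it has an Ore skew field of fractions.

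\begin{lemma}\label{lem:skew}
For a regular $d$-fold cover with indeterminate gains, the matrices $X_a$ and $\C I_d$ lie in a skew field $\caD\subseteq\C(y)^{d\times d}$.
A matrix of rank $\rho$ over $\caD$ has rank $d\rho$ over $\C(y)$.
In particular, $d$ divides $\nu(L)$.
\end{lemma}
\begin{proof}
Let $F'$ be the kernel of the homomorphism $F\to\Omega$, $x_a\mapsto\gamma_a$.
For $w\in F$, the nonzero entry in row $\omega$ of $w(X)$ is a Laurent monomial.
Its exponents form the $1$-chain of the walk that reads $w$ from $\omega$ in the Cayley graph.
Each component of this graph has fundamental group $F'$.
Hence the $X_a$ generate a group $\Lambda\cong F/[F',F']$.
Its diagonal matrices form a finitely generated free abelian subgroup $\Lambda_0\cong F'/[F',F']$ of finite index.
By the results just quoted, $\C\Lambda$ is a Noetherian domain.

Distinct elements of $\Lambda_0$ have distinct monomials in each diagonal position.
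Every nonzero element of $\C\Lambda_0$ therefore maps to an invertible matrix.
Now let $0\ne f\in\C\Lambda$.
Right multiplication by $f$ is an injective endomorphism of $\C\Lambda$, which is a free left $\C\Lambda_0$-module of finite rank.
Its cokernel is a torsion module, so $f'f$ is a nonzero element of $\C\Lambda_0$ for some $f'$.
Thus $f$ also maps to an invertible matrix, and the map extends to the skew field of fractions.
Let $\caD$ be its image.
The statement on ranks follows by Gaussian elimination over $\caD$.
\end{proof}

\subsection{An expansion on the tree}
Put $x_0=1$.
Let $\caT$ be the bipartite graph whose \emph{sources} and \emph{sinks} are two copies of $F$, with an edge labeled $a$ between the sink $w$ and the source $wx_a$ for $0\le a\le m$.
Contracting the edges labeled $0$ gives the Cayley tree of $F$, so $\caT$ is an $(m+1)$-regular tree.
For a $\C^r$-valued function $f$ on the sources, define a function on the sinks by
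\[
(\hat Lf)(w)=\sum_{a=0}^mL_af(wx_a).
\]
On square-summable functions, $\hat L$ is a bounded operator commuting with left translations.
The next lemma is known~\cite{Linn93,MSY23}, and we include a short proof.

\begin{lemma}\label{lem:inj}
If $\kappa(L)=0$, then $\hat L$ is injective on $\ell^2(F;\C^r)$.
\end{lemma}
\begin{proof}
The space $U=\{f(w):f\in\ell^2,\ \hat Lf=0\}$ does not depend on $w$.
Let $U'=\sum_aL_aU$, and let $S:\ell^2(F;U)\to\ell^2(F;U')$ be the restriction of $\hat L$.
It has the same kernel as $\hat L$.

Take $f\in\ker S$ and $g\in\ker S^*$.
Write the number $\langle g(w),L_af(wx_a)\rangle$ on the edge labeled $a$ at the sink $w$.
These numbers are absolutely summable, and their sum at every vertex is zero.
Delete one edge, and in one of the two components subtract the sums at the sources from the sums at the sinks.
Only the number on the deleted edge remains, up to sign, so that number is zero.
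Varying $f$ shows that $g(w)\perp U'$ for all $w$.
Hence $\ker S^*=0$.

For an operator $Y$ commuting with left translations, let $\tau(Y)$ be the trace of its block $Y(1,1)$.
We have $\tau((S^*S)^k)=\tau((SS^*)^k)$ for $k\ge1$.
So the spectral measures of $S^*S$ and $SS^*$ with respect to $\tau$ agree away from zero.
Their total masses are $\dim U$ and $\dim U'$.
The projection $P$ onto $\ker S$ therefore satisfies $\tau(P)=\dim U-\dim U'\le0$, and so $P=0$.
\end{proof}

Root $\caT$ at the source $1$.
A source has \emph{level} $j$ if its distance from the root is $2j$.
Fix an integer $h\ge0$.
A \emph{cut} is a set of sources of level at most $h$ that meets each path from the root to level $h$ exactly once.
We write $\|\cdot\|_2$ for the Frobenius norm.

\begin{lemma}\label{lem:expansion}
Assume $\kappa(L)=0$, and let $\delta>0$.
There are a positive definite matrix $J$ and matrices $C_w,\Delta_w$, all of order $r$ and indexed by the sources, with the following properties.
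\begin{enumerate}
\item The sum of $\|C_w\|_2^2$ over each level is at most $r$, and each $\Delta_w$ has operator norm at most $\delta$.
\item Let $f$ be any function with $\hat Lf=0$, not necessarily square-summable, and put $f'=J^{-1/2}f$. For every cut $\Sigma$,
\[
f'(1)=\sum_{w\in\Sigma}C_wf'(w)+\sum_{w\in\Sigma^\circ}\Delta_wf'(w),
\]
where $\Sigma^\circ$ is the set of sources that are proper ancestors of elements of $\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\eta>0$, let $\Gamma=(\eta+\hat L^*\hat L)^{-1}$ and $\caE(g,g')=\eta\langle g,g'\rangle+\langle\hat Lg,\hat Lg'\rangle$.
All diagonal blocks of $\Gamma$ equal one positive definite matrix $J$.
By Lemma~\ref{lem:inj} and the spectral theorem, $\eta J\to0$ as $\eta\to0$.
Fix $\eta$ with $\|\eta J\|\le\delta$.
For $v\in\C^r$, the function $g_v=\Gamma(\cdot,1)v$ satisfies
\begin{equation}\label{eq:green}
\caE(g_v,g)=\langle v,g(1)\rangle\qquad(g\in\ell^2).
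\end{equation}

For a source $w$, let $\caT_w$ be the subtree consisting of $w$ and its descendants.
Let $\caE_w$ be the part of the sum defining $\caE$ that comes from sources and sinks in $\caT_w$.
All neighbors of a sink in $\caT_w$ lie in $\caT_w$, so $\caE_w(g_v,g)$ depends only on the values of $g$ in $\caT_w$.
If $g$ is supported in $\caT_w\setminus\{w\}$, then $\caE_w(g_v,g)=\caE(g_v,g)=0$.
Hence there is a matrix $D_w$ with
\begin{equation}\label{eq:flux}
\caE_w(g_v,g)=\langle D_wv,g(w)\rangle\qquad(g\in\ell^2).
\end{equation}

Take $g=\Gamma(\cdot,w)D_wv$.
Both $\caE_w(g_v,g)$ and $\caE(g,g)$ then equal $\langle D_wv,JD_wv\rangle$.
Since $\caE_w(g,g)\le\caE(g,g)$, the Cauchy--Schwarz inequality gives $\langle D_wv,JD_wv\rangle\le\caE_w(g_v,g_v)$.
The subtrees at one level are disjoint, and $\caE(g_v,g_v)=\langle v,Jv\rangle$.
So the sum of $D_w^*JD_w$ over a level is at most $J$ in the semidefinite order.
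Put
\[
C_w=J^{-1/2}D_w^*J^{1/2},\qquad \Delta_w=\big(J^{-1/2}\Gamma(1,w)J^{-1/2}\big)\,\eta J .
\]
The sum of $C_wC_w^*$ over a level is at most $I_r$, and taking traces gives the first bound in (1).
The matrix in parentheses is a contraction because $\Gamma$ is positive, which gives the second.

For (2), let $g$ agree with $f$ up to level $h$ and vanish beyond it.
The form $\caE-\sum_{w\in\Sigma}\caE_w$ involves only the sources in $\Sigma^\circ$ and the sinks that are their children.
At these sinks $\hat Lg=0$.
Equations \eqref{eq:green} and \eqref{eq:flux} thus yield
\[
f(1)=\sum_{w\in\Sigma}D_w^*f(w)+\eta\sum_{w\in\Sigma^\circ}\Gamma(1,w)f(w).
\]
Multiplying by $J^{-1/2}$ proves (2).
\end{proof}

\subsection{Stopping at the first self-intersection}
In a cover of polynomial size, exponentially many terms of the expansion can land on the same sheet.
Random phases make most of them orthogonal, provided that the cuts are chosen to suit the cover.

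\begin{proposition}\label{prop:moment}
Consider a random $d$-fold cover such that, for every nontrivial $w\in F$ of length at most $2h$, the expected fraction of sheets fixed by $w$ is at most $\varepsilon$.
Then
\[
\E\,\frac{\nu(L)}d\le\kappa(L)+\frac{2r}{h+1}+4m^2rh^3\varepsilon .
\]
\end{proposition}
\begin{proof}
Restricting $L$ to a subspace of codimension $k$ lowers $\nu(L)$ by at most $dk$.
By Lemma~\ref{lem:basic}(3), we may therefore assume $\kappa(L)=0$.
Fix $\delta>0$ and apply Lemma~\ref{lem:expansion}.
The resulting matrices do not depend on the cover.
Choose the gains independently and uniformly on the unit circle.

Define a finite bipartite graph in the same way as $\caT$, with $\Omega$ in place of $F$.
For each sheet $\omega$, the map $w\mapsto\omega w$ sends $\caT$ to this graph and preserves labels.
The path from the root to a source $w$ is sent to a walk starting at $\omega$.
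Call $w$ \emph{good for $\omega$} if this walk has no repeated vertex, and \emph{bad} otherwise.
Call $w$ \emph{critical} if it is bad and its grandparent is good.
For $0\le j\le h$, the good sources of level $j$ and the critical sources of level at most $j$ form a cut $\Sigma_j(\omega)$.

Let $y_{\omega,w}$ be the monomial in position $(\omega,\omega w)$ of $w(X)$.
If $z\in\ker L(X)$, then $f(w)=y_{\omega,w}z(\omega w)$ satisfies $\hat Lf=0$.
Average Lemma~\ref{lem:expansion}(2) over the cuts $\Sigma_0(\omega),\dots,\Sigma_h(\omega)$.
For $z'=(J^{-1/2}\otimes I)z$, this gives $z'=(\Phi+\Psi+\Delta)z'$, where
\[
(\Phi z')(\omega)=\frac1{h+1}\sum_{w\text{ good}}y_{\omega,w}C_wz'(\omega w),\qquad
(\Psi z')(\omega)=\sum_{w\text{ critical}}\theta_wy_{\omega,w}C_wz'(\omega w).
\]
Both sums run over levels at most $h$, and $0\le\theta_w\le1$.
The operator $\Delta$ collects the terms $\Delta_w$, so $\|\Delta\|_2\le K\delta$ for a constant $K$ depending only on $d,r,m,h$.
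A matrix that fixes a $k$-dimensional subspace pointwise has Frobenius norm at least $\sqrt k$.
Hence
\begin{equation}\label{eq:frob}
\sqrt{\nu(L)}\le\|\Phi\|_2+\|\Psi\|_2+K\delta .
\end{equation}

Distinct monomials in the gains are orthonormal random variables.
For fixed $\omega$, the monomial $y_{\omega,w}$ determines the $1$-chain of the walk.
Indeed, its exponents are the coefficients of the edges with nonzero label, and conservation at the sinks determines the other coefficients.
A walk from $\omega$ without repeated vertices is determined by its chain.
So the good sources have distinct monomials, and
\[
\E\|\Phi\|_2^2\le\frac{d\,(h+1)r}{(h+1)^2}=\frac{dr}{h+1}.
\]

The walk of a critical source is a walk without repeated vertices followed by two more edges.
Its chain determines its endpoint.
The labels of the last two edges then determine those edges, and hence the whole walk.
At most $m(m+1)\le2m^2$ critical sources therefore share a monomial.
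By orthogonality and the Cauchy--Schwarz inequality,
\[
\E\|\Psi\|_2^2\le2m^2\sum_{w\text{ of level}\le h}\|C_w\|_2^2\;\E\,\#\{\omega:w\text{ is bad for }\omega\}.
\]

The path to a source of level $j$ contains $j^2$ pairs of vertices $u,u'$ that are both sources or both sinks.
We have $\omega u=\omega u'$ exactly when $\omega u$ is fixed by $u^{-1}u'$, a nontrivial word of length at most $2h$.
The expected number of such $\omega$ is at most $\varepsilon d$.
Thus
\[
\E\|\Psi\|_2^2\le2m^2\sum_{j=1}^hrj^2\varepsilon d\le2m^2rh^3\varepsilon d .
\]
Neither estimate depends on $\delta$.
Square \eqref{eq:frob}, take expectations, use $(a+b)^2\le2a^2+2b^2$ for the first two terms, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
(1) Put $\beta=(p/m^2)^{1/5}$ and $h=\lfloor\beta\rfloor$.
We may assume $\beta>10$, and then $p>m$ and $p>2h$.
Write a nontrivial word of length at most $2h$ as $x_{a_1}^{e_1}\cdots x_{a_k}^{e_k}$, with $a_j\ne a_{j+1}$ and $e_j\ne0$.
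Since $S_a^2=0$, its value on \eqref{eq:family} is $\prod_j(I+e_jtS_{a_j})$.
This is a polynomial in $t$ of degree $k$, with leading coefficient
\[
\prod_{j=1}^ke_j\prod_{j=1}^{k-1}(a_{j+1}-a_j)\begin{bmatrix}a_1\\1\end{bmatrix}\begin{bmatrix}1&-a_k\end{bmatrix}\ne0 .
\]
So the word equals $I$ for at most $2h$ values of $t$, and for the other values it fixes no sheet.
Proposition~\ref{prop:moment}, with $t$ uniform and $\varepsilon=2h/p$, gives
\[
\E\big[\nu(L)/d-\kappa(L)\big]\le2r/\beta+8m^2r\beta^4/p=10r/\beta .
\]
By Lemmas~\ref{lem:basic}(1) and~\ref{lem:skew}, the quantity in brackets is a nonnegative integer.
It is therefore nonzero with probability at most $10r/\beta$.
A prime between $10^5m^2r^5$ and twice that number gives the size bound.
For finitely many pencils, take $p$ large and use the union bound.

(2) Put $\beta=(d/m^2)^{1/6}$ and $h=\lfloor\beta\rfloor$.
We may assume $\beta>34$, and then $4h\le d$.
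Follow a reduced word of length at most $2h$ from a given sheet, revealing the permutations as needed.
Until a sheet is repeated, each step is uniform on a set of at least $d-2h$ sheets.
We may thus take $\varepsilon=(2h)^2/(d-2h)\le8h^2/d$.
The error in Proposition~\ref{prop:moment} is then at most $2r/\beta+32r/\beta$.

(3) Take an exact cover with $d_0=O(m^6r^{15})$ sheets, and a minor of $L(X)$ of order $d_0(r-\kappa(L))$ that is nonzero as a polynomial in the gains.
It has rational coefficients and degree at most $r$ in each gain.
Let $e$ be a power of two with $r<2e\le2r$, and let $\zeta$ be a primitive root of unity of order $2e$.
Since $2e>r$, the minor is nonzero at some point whose coordinates are all powers of $\zeta$.
It is then nonzero at all Galois conjugates of that point.

In the matrices $X_a$, replace $\zeta$ by the companion matrix of its minimal polynomial $\lambda^e+1$.
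This companion matrix is a signed permutation matrix, so we obtain signed permutation matrices of order $d_0e\le d_0r$.
They are simultaneously similar to the direct sum of the $e$ Galois conjugates of $X$.
The nullity of $L$ at the new tuple is therefore $d_0e\kappa(L)$.
\end{proof}

\begin{remark}\label{rem:girth}
The signs in (3) cannot be dropped.
Ordinary permutation matrices fix the all-ones vector, so $L(X)$ would have $\sum_aL_a$ as a direct summand.
Also, taking $h=2r$ and $\varepsilon=0$ shows that a regular cover is exact whenever the $\gamma_a$ satisfy no nontrivial relation of length at most $4r$.
This is a form of Friedman's statement for regular covers over $\C$.
\end{remark}

\appendix
\section{On covers of large girth}\label{sec:girth}
We show that regularity cannot be omitted from Remark~\ref{rem:girth}.
The \emph{graph} of a cover has vertex set $\Omega$ and an edge from $\omega$ to $\omega x_a$ for each $\omega$ and $a\ge1$.
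Its girth is the length of a shortest undirected cycle.
Let $L$ be the $4\times4$ pencil of the equations
\[
z_2=x_1z_1,\qquad z_3=x_2z_1,\qquad z_4=x_2z_2,\qquad z_4=x_1z_3 .
\]
Then $\ker L(X)\cong\ker(X_1X_2-X_2X_1)$.
This kernel is zero for suitable $2\times2$ matrices, so $\kappa(L)=0$.

\begin{proposition}
There are covers of arbitrarily large girth that are not exact for $L$.
\end{proposition}
\begin{proof}
The graph with one vertex and two loops is the spine of a torus with one hole, whose boundary reads $x_1x_2x_1^{-1}x_2^{-1}$.
The graph of a cover is the spine of a covering surface, whose boundary circles correspond to the orbits of this word.
Call a cover \emph{unicellular} if there is just one orbit.
For such a cover and nonzero gains, $X_1X_2X_1^{-1}X_2^{-1}$ is a weighted cyclic permutation matrix.
The product of its weights is $1$, because each gain occurs once with each of the exponents $\pm1$.
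So it has the eigenvalue $1$, and $\nu(L)\ge1$.

The one-fold cover is unicellular.
Given a unicellular cover of girth $g$, we construct another with no shorter cycle and fewer cycles of length $g$.
Iterating this construction proves the proposition.

The cycle space of the given graph has dimension at least two.
We can therefore choose signs $\chi_e=\pm1$ on its edges whose product is $+1$ along a chosen shortest cycle and $-1$ along some other cycle.
For an odd prime $q$ and elements $b_e\in\F_q$, let the edge $e$ act on $\F_q$ by $z\mapsto\chi_ez+b_e$.
This defines a $q$-fold cover of the graph.
A closed walk $u$ acts by $z\mapsto\chi(u)z+b(u)$, where $b(u)$ is a linear form in the $b_e$.
For a cycle this form is nonzero, since each of its edges occurs once.

In a suitable free basis of the fundamental group, the boundary is $\prod_i[u_i,v_i]$.
Each factor acts as a translation by $\pm\big((1-\chi(v_i))b(u_i)-(1-\chi(u_i))b(v_i)\big)$.
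The values $b(u_i),b(v_i)$ can be prescribed freely, and $\chi$ is nontrivial.
So the linear form of the boundary is also nonzero.

For large $q$, choose the $b_e$ so that the forms of the boundary and of all shortest cycles take nonzero values.
The boundary then acts as a $q$-cycle, so the new cover is unicellular.
A shortest cycle has one fixed point if its sign is $-1$, and none if its sign is $+1$.
These fixed points correspond to the cycles of length $g$ in the new cover, so the number of such cycles has decreased.
Passing to a cover creates no shorter cycle.
\end{proof}

The transpose of $L$ is the differential of a sheaf of maximum excess zero in the sense of~\cite{Fri15}.
The proposition gives pullbacks of arbitrarily large girth with nonzero twisted Betti number, contrary to Theorem~1.10 as stated in the arXiv version of that work.
Friedman notes that his proof of the Hanna Neumann conjecture does not need that theorem.

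In terms of control, take one subsystem with state $(\xi,\xi')\in\R^4\times\R^4$, two loops, and dynamics $\dot\xi'=u$, $\dot\xi=L(x)^\top\xi'$.
A cover is controllable exactly when $L(X)$ is injective.
This network has controllable covers by Theorem~\ref{thm:perm}.
It also has covers of arbitrarily large girth that are uncontrollable for all gains.

\end{document}
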